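# State Reconstruction for the Fourth-order Model of a Synchronous Generator with Unmeasured Band-limited Mechanical Power: Finite-window and Asymptotic Cases

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent observer reconstructs the state of a salient, lossy, fourth-order synchronous generator from a phasor measurement unit (PMU) without using the field voltage. It does require the exact mechanical power. Assuming known machine parameters, we ask whether this measurement can be replaced by the knowledge that the mechanical power is band-limited, and we give two answers.

First, on any time window and for any bandwidth, at most three rotor motions (modulo $\pi$) fit a noise-free, continuously differentiable PMU record, unless an explicit measurable signal vanishes identically. Three motions can occur even when the mechanical power is measured exactly. If it is only known to be real-analytic, there can be a continuum.

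Second, suppose that the terminal signals are bounded, that the rotor slips no poles, and that a certain internal voltage stays positive, all with known margins. If the bandwidth is below an explicit threshold, a causal batch observer recovers the full state exponentially, and its error under bounded noise obeys a Hölder-type bound. It needs no input measurement, no mechanical damping and no minimum-phase property. Some restriction on the bandwidth is necessary. For constant mechanical power, an observer of dimension four suffices.

## I. Introduction

Dynamic state estimation uses PMUs to track the internal variables of synchronous generators (SGs). A PMU at the machine terminal separates the SG from the network, so each machine can be treated by itself. It does not provide the two inputs of the SG, the field voltage and the mechanical power, and system operators seldom have access to them.

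Kalman filters that estimate these inputs along with the state are proposed in [4], [5] and assessed by simulation. The recent rank test of [6] certifies algebraic and local observability of power system models, but does not count the trajectories that fit a given record. The general theory of unknown-input observers [7], [8] rests on strong detectability, which an SG may lack (Remark 3).

Global convergence results are available in three settings. For the third-order model, the load angle is an algebraic function of the PMU data, and a constant unknown torque can be estimated adaptively [2]. This algebraic property fails for the fourth-order model, which is treated in [3] with both inputs measured. Bobtsov, Ortega, Lorenz-Meyer and Schiffer [1] then included saliency and stator losses and dispensed with the field voltage. Their design integrates the swing equation in open loop, and so it requires that

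**(i)** the mechanical power is known exactly, since a bias leaves a permanent speed error;

**(ii)** the mechanical damping is positive, since it sets the decay rate of that error.

Turbines are slow compared with the electromechanical swings of the rotor. This suggests the question studied here: *does the mechanical power have to be measured, or is it enough to know that it is band-limited?* To our knowledge, this question has not been considered before.

On a finite window, band-limitedness leaves the same worst-case number of rotor motions as an exact measurement, namely three (Propositions 1 and 4). The only conditions are that the record is $C^1$ and that one measurable signal is not identically zero. This is unexpected, because band-limited signals approximate every continuous input on a finite window. The proof shows that four motions would satisfy an algebraic relation that Nevanlinna theory forbids.

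On the half-line, under Assumption 1 and below an explicit bandwidth, we obtain exact exponential reconstruction without (i) and (ii) (Proposition 2). No amplitude bound or signal model for the mechanical power has to be known. The observer alternates between the angle filter of [1] and a weighted polynomial fit. It is a batch algorithm. For a constant unknown power we also give a recursive observer (Proposition 3).

Section II states the model and the problems. Section III treats finite windows, and Section IV presents the observers. Section V contains examples that delimit the results, and Section VI concludes.

## II. Generator Model and PMU Measurements

### A. Two-axis model

As in [1], the state $x$ consists of the rotor angle, the relative speed and the internal voltages $E_q'$ and $E_d'$. The inputs are the mechanical power $u_1$ and the field voltage $u_2$. The dynamics are

$$
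\begin{aligned}
\dot x_1&=x_2, & \dot x_2&=-a_0x_2+b_0(u_1-P_e),\\
\dot x_3&=-a_1x_3-b_1I_d+a_1u_2, & \dot x_4&=-a_2x_4+b_2I_q.
\end{aligned}\tag{1}
$$

All parameters are known, with $a_0\ge0$ and $a_1,a_2,b_0,b_2>0$. In particular, $a_2=1/T_{q0}'$ and $b_2=a_2(X_q-X_q')$. No restriction is placed on the stator resistance $R$ or on the saliency $X_q'-X_d'$.

### B. Measurable signals

The PMU delivers the terminal voltage and current phasors $V,I\in\mathbb C$. Define

$$E:=V+(R+jX_q')I.$$

The stator equations and the air-gap power of [1] then read

$$
\begin{gathered}
Ie^{-jx_1}=I_q-jI_d,\qquad Ee^{-jx_1}=c-jx_4,\\
c:=x_3+(X_q'-X_d')I_d,\qquad P_e=\operatorname{Re}(E\bar I).
\end{gathered}\tag{2}
$$

Thus $P_e$ is measurable, and $x_1$ determines $x_3$ and $x_4$.

A *record* is a pair $(V,I)$ of $C^1$ signals on an interval. For a record we set

$$
N:=\dot E+a_2E+jb_2I,\qquad m:=\operatorname{Re}(N\bar E).\tag{3}
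$$

A *motion* of the record is the component $x_1$ of a solution of (1), (2) with continuous inputs. Adding $\pi$ to $x_1$ and changing the signs of $x_3,x_4,u_2$ alters neither the record nor $u_1$. We therefore count motions modulo $\pi$.

### C. Problem formulation

For $\Omega>0$, let $\mathcal B_\Omega$ be the set of smooth functions $d:\mathbb R\to\mathbb R$ such that, for some $M$,

$$\sup_{\mathbb R}|d^{(k)}|\le M\Omega^k,\qquad k=0,1,2,\dots$$

By Bernstein's inequality, $\mathcal B_\Omega$ contains every bounded signal with spectrum in $[-\Omega,\Omega]$. Its elements extend to entire functions. We suppose that

$$u_1=u_1^0+d,\qquad d\in\mathcal B_\Omega,\tag{4}$$

where $u_1^0$ is available, while $d$, $M$ and $u_2$ are unknown. The choice $u_1^0=0$ means that no input is measured. Other choices describe a set point or an imperfect sensor.

**PFA** (*Finite window*) Determine how many motions satisfying (4) a record can have.

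**PFB** (*Asymptotic*) Find a causal estimate $\hat x$ such that $\hat x(t)-x(t)\to0$ exponentially.

## III. State Reconstruction on a Finite Window

### A. Preliminary lemmata

The first lemma eliminates the inputs. Computing internal states directly from terminal quantities goes back at least to [9], and we claim no novelty for this step.

**Lemma 1.** A $C^2$ function $\delta$ is a motion if and only if

$$r:=(N-j\dot\delta E)e^{-j\delta}\quad\text{is real.}\tag{5}$$

In that case $r=\dot c+a_2c+b_2I_d$, $m=rc$, and

$$u_1=P_e+(\ddot\delta+a_0\dot\delta)/b_0.\tag{6}$$

On an interval where $m\ne0$, write $E=|E|e^{j\psi}$ and $N/E=\mu+j\nu$. Then $\mu\neq0$, and (5) is equivalent to

$$\cos(\delta-\psi)\ne0,\qquad \dot\delta=\nu-\mu\tan(\delta-\psi).\tag{7}$$

*Proof.* Put $x_1=\delta$ and $x_2=\dot\delta$, and define $x_3,x_4$ by (2). The equations for $x_2$ and $x_3$ in (1) merely define $u_1$ and $u_2$. Differentiating (2) gives

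$$r=(\dot c+a_2c+b_2I_d)-j(\dot x_4+a_2x_4-b_2I_q),$$

so the equation for $x_4$ is (5). Substituting $N=re^{j\delta}+j\dot\delta E$ in (3) gives $m=rc$. Finally, $\mu=m/|E|^2$, and (5) reads $(\nu-\dot\delta)\cos(\delta-\psi)=\mu\sin(\delta-\psi)$. ∎

For several motions we write $\delta_{ik}:=\delta_i-\delta_k$ and $\omega_{ik}:=\dot\delta_{ik}$. By (7), the speed is an affine function of $\tan(\delta-\psi)$. Four speeds therefore have the same cross-ratio as the four tangents. The next lemma draws the consequence.

**Lemma 2.** Let $\delta_1,\dots,\delta_4$ be motions on an interval on which $m$ and all $\sin\delta_{ik}$, $i\ne k$, have no zeros. Suppose that the $\delta_{ik}$ extend to entire functions. Let $\mathbb K$ be the field of meromorphic functions generated over $\mathbb C$ by the $\omega_{ik}$ and their derivatives. Then each $\delta_{ik}$ is nonconstant, and each $\cot\delta_{ik}$ is a root of a monic quadratic polynomial over $\mathbb K$.

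*Proof.* We say that a function on the interval belongs to $\mathbb K$ if it agrees with an element of $\mathbb K$ off a discrete set. Put $\tau_i=\tan(\delta_i-\psi)$, $\tau_{ik}=\tau_i-\tau_k$ and $\kappa=\nu-\dot\psi$. By (7),

$$
\omega_{ik}=-\mu\tau_{ik}\ne0,\qquad \dot\tau_i=(1+\tau_i^2)(\kappa-\mu\tau_i).\tag{8}
$$

In particular, $\delta_{ik}$ is nonconstant. The second identity gives

$$
Q_{ik}:=\frac{\dot\tau_{ik}}{\tau_{ik}}=-\mu+\kappa(\tau_i+\tau_k)-\mu(\tau_i^2+\tau_i\tau_k+\tau_k^2),\tag{9}
$$

and hence

$$
Q_{i2}-Q_{i3}=\tau_{23}\,[\kappa-\mu(\tau_i+\tau_2+\tau_3)],\qquad i=1,4.\tag{10}
$$

Consider the cross-ratio

$$\Lambda:=\frac{\omega_{12}\omega_{43}}{\omega_{13}\omega_{42}}=\frac{\tau_{12}\tau_{43}}{\tau_{13}\tau_{42}}\in\mathbb K.$$

Subtracting the two identities (10), we find

$$\dot\Lambda/\Lambda=-\mu\tau_{23}\tau_{14}=-\omega_{23}\omega_{14}/\mu\ne0.$$

Therefore $\mu\in\mathbb K$. By (8), all $\tau_{ik}$ lie in $\mathbb K$. So do all $Q_{ik}$, since $\mathbb K$ is closed under differentiation. Equation (10) now shows that $\kappa_0:=\kappa-3\mu\tau_1\in\mathbb K$.

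Substituting $\tau_2=\tau_1+\tau_{21}$ and $\kappa=3\mu\tau_1+\kappa_0$ in (9) yields

$$3\mu\tau_1^2+2\kappa_0\tau_1+\kappa_0\tau_{21}-\mu\tau_{21}^2-\mu-Q_{12}=0.$$

Since $\mu\ne0$, it follows that $\tau_1^2\in\mathbb K+\mathbb K\tau_1$. Hence

$$\cot\delta_{ik}=\frac{1+\tau_i\tau_k}{\tau_{ik}}\in\mathbb K+\mathbb K\tau_1,$$

and $\cot\delta_{ik}$ satisfies a monic quadratic equation over $\mathbb K$ on the interval. Every term of that equation is meromorphic in the plane, so it holds on $\mathbb C$. ∎

We use three standard properties of the Nevanlinna characteristic $T(\rho,f)$ of a meromorphic function [10, Chs. 1–3].

- The characteristic of $f+g$ or $fg$ is at most $T(\rho,f)+T(\rho,g)+O(1)$. Also, $T(\rho,f^2)=2T(\rho,f)$ and $T(\rho,1/f)=T(\rho,f)+O(1)$.
- If $f$ is transcendental, then $T(\rho,f)/\log\rho\to\infty$.
- If $g$ is entire and nonconstant and $k\ge1$, then $T(\rho,g^{(k)})=O(\log T(\rho,e^g)+\log\rho)$ outside a set of radii of finite measure. This is the lemma on the logarithmic derivative, applied to $e^g,g',g'',\dots$ in turn.

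**Lemma 3.** Let $g_1,\dots,g_l$ be nonconstant entire functions, and let $\mathbb K$ be generated over $\mathbb C$ by their derivatives of positive order. Then the functions $\cot g_i$ cannot all be roots of monic quadratic polynomials over $\mathbb K$.

*Proof.* Put $S(\rho)=\sum_iT(\rho,e^{2jg_i})$. Call $f$ *small* if $T(\rho,f)=O(\log S(\rho)+\log\rho)$ outside a set of finite measure. By the first and third properties, the small functions form a field that contains $\mathbb K$.

If $f^2=pf+q$ with $p,q$ small, then

$$2T(\rho,f)\le T(\rho,f)+T(\rho,p)+T(\rho,q)+O(1),$$

so $f$ is small. If the lemma failed, every $\cot g_i$ would thus be small, and so would every $e^{2jg_i}=(\cot g_i+j)/(\cot g_i-j)$. Then $S(\rho)=O(\log\rho)$ along a sequence $\rho\to\infty$, which contradicts the second property. ∎

### B. Number of rotor motions

**Proposition 1.** Consider a record on any interval of positive length, and any continuous signal $u_1^0$.

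**(i)** If $m\not\equiv0$, there are at most three motions, modulo $\pi$, for which $u_1-u_1^0$ extends to an entire function. In particular, at most three satisfy (4), even if each is allowed its own $\Omega$ and $M$.

**(ii)** If $m\equiv0$ and $\delta$ is a motion for which $c$ does not vanish identically on any subinterval, then every constant shift of $\delta$ is a motion with the same $u_1$.

*Proof.* (i) Suppose there are four such motions. By (6), each $\ddot\delta_{ik}+a_0\dot\delta_{ik}$ extends to an entire function, and hence so does $\delta_{ik}$. The motions are distinct modulo $\pi$, so the zeros of $\sin\delta_{ik}$ are isolated. There is therefore a subinterval on which Lemma 2 applies. Its conclusion contradicts Lemma 3.

(ii) From $m=rc$ and continuity we get $r\equiv0$, that is, $N=j\dot\delta E$. Then (5) holds for every constant shift of $\delta$, and (6) is unchanged. ∎

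**Remark 1.** The second equation in (8) is an Abel equation, and meromorphic solutions of such equations are counted in [11] for polynomial coefficients. Those results do not apply here. The coefficients $\mu$ and $\kappa$ are only assumed continuous, and only the *differences* of the motions are known to extend to the plane.

## IV. State Observers without Input Measurement

In this section $t\ge0$. The signals $V$, $I$, $u$ and $u_1^0$ need only be piecewise continuous, so switching events are allowed.

**Assumption 1.** The voltage $V$ is bounded. There are known constants $I_0,F_0>0$ and $\phi_0\in(0,\pi)$, and an available piecewise continuous real signal $\gamma$, such that

$$|I|\le I_0,\qquad |x_1-\gamma|\le\phi_0,\qquad F:=c+\sigma\ge F_0,$$

where $\sigma$ is some solution of $\dot\sigma=-a_2\sigma+b_2I_d$.

**Remark 2.** The natural choice of $\gamma$ is the unwrapped phase of $V$. The second condition then says, with a margin, that no pole is slipped. In steady state, $F$ is the usual voltage behind $X_q$. A lower bound on $|F|$ is also implicit in [1], where the angle is read from the direction of a vector, denoted there by $w_3-\xi$, whose length approaches $|F|$.

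The bandwidth threshold is

$$
\Omega_\star:=\frac{a_2}{2+10G},\qquad G:=\frac{\phi_0}{\sin\phi_0}\,\frac{b_2I_0}{a_2F_0}.\tag{11}
$$

For example, $T_{q0}'=0.5$ s, $X_q-X_q'=1.2$, $I_0=1$, $F_0=1.5$ and $\phi_0=\pi/3$ give $\Omega_\star\approx0.17$ rad/s. This admits periods longer than about 37 s.

We allow piecewise continuous errors of size at most $\varepsilon\in[0,1/2]$ in the measured $V$ and $I$. We also relax (4) to $|u_1-u_1^0-d|\le\varepsilon$. All observer equations are evaluated with the measured signals.

The letter $C$ denotes constants that may depend on the parameters, the bounds in Assumption 1, $\Omega$, $M$ and the initial conditions. They do not depend on time, on the measurement errors, on $\varepsilon$, or on the order $n$ introduced below.

### A. Preliminary lemmata

Let $\mathcal S=\{z:|z|\ge F_0,\ |\arg z|\le\phi_0\}$. Two points of $\mathcal S$ whose arguments differ by $\vartheta\in[0,2\phi_0]$ are at distance at least

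$$2F_0\sin(\vartheta/2)\ge\vartheta/L,\qquad L:=\phi_0/(F_0\sin\phi_0).$$

Hence the truncated McShane extension

$$\mathcal A(z):=\min\Big\{\phi_0,\ \inf_{z'\in\mathcal S}\big(\arg z'+L|z-z'|\big)\Big\}$$

is $L$-Lipschitz on $\mathbb C$, is bounded in modulus by $\phi_0$, and equals $\arg z$ on $\mathcal S$.

Given a trial speed $\hat\omega$, define a trial angle by

$$
\dot\xi=(-a_2+j\hat\omega)\xi+b_2I,\qquad \hat\delta=\gamma+\mathcal A\big((E+j\xi)e^{-j\gamma}\big).\tag{12}
$$

This is the angle filter of [1, Sec. IV], written in the network frame and with $\mathcal A$ in place of the arctangent.

**Lemma 4.** Under Assumption 1, for every locally integrable real $\hat\omega$ we have $|\hat\delta-x_1|\le2\pi$ and

$$
|\hat\delta(s)-x_1(s)|\le G\int_0^se^{-a_2(s-s')}|\hat\omega-x_2|(s')\,ds'+C(\varepsilon+e^{-a_2s}),
$$

where $C$ does not depend on $\hat\omega$.

*Proof.* The signal $\xi^*=(x_4-j\sigma)e^{jx_1}$ solves the differential equation in (12) with the true speed and current. By (2), the true $E$ satisfies $E+j\xi^*=Fe^{jx_1}$. Thus

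$$\mathcal A\big((E+j\xi^*)e^{-j\gamma}\big)=x_1-\gamma,$$

and $|\hat\delta-x_1|\le\min\{2\phi_0,\ L|\xi-\xi^*|+C\varepsilon\}$.

Let $\xi^\circ$ solve the same equation as $\xi^*$, starting from zero. Then $|\xi^\circ|\le b_2I_0/a_2$ and $|\xi^\circ-\xi^*|\le Ce^{-a_2s}$. Moreover,

$$\tfrac{d}{ds}(\xi-\xi^\circ)=(-a_2+j\hat\omega)(\xi-\xi^\circ)+j(\hat\omega-x_2)\xi^\circ+O(\varepsilon).$$

The transition factor of this equation has modulus $e^{-a_2(s-s')}$ for every $\hat\omega$. Variation of constants and $G=Lb_2I_0/a_2$ give the claim. ∎

Lemma 4 bounds the angle error by the speed error. We now need a class of functions on which a reverse bound holds, and which approximates band-limited signals up to the present time.

Fix $t$ and an integer $n\ge1$, and put $\beta:=4\Omega_\star$. On $s\le t$ consider the probability density

$$w(s)=\frac{\beta}{n!}\,[\beta(t-s)]^n\,e^{-\beta(t-s)}.$$

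Let $\|\cdot\|$ be the norm of $L^2(w)$, and let $\Pi$ be the orthogonal projection onto polynomials of degree at most $n$. Markov inequalities for Laguerre weights are classical [12]. Here the exponent in $w$ equals the degree, which makes the Markov constant bounded in $n$.

**Lemma 5.** Let $\alpha:=\Omega/\Omega_\star<1$.

**(i)** Every polynomial $q$ of degree at most $n$ satisfies $\|\dot q\|\le(1+\sqrt2)\beta\|q\|$ and $|q(t)|\le2^n\|q\|$.

**(ii)** If $\sup_{\mathbb R}|f^{(k)}|\le C\Omega^k$ for all $k\ge2$, then $\tilde f:=f-\Pi f$ satisfies

$$\|\tilde f\|+\|\dot{\tilde f}\|\le Cn(\alpha/2)^n,\qquad |\tilde f(t)|+|\dot{\tilde f}(t)|\le Cn\alpha^n.$$

**(iii)** The operator $(\mathcal Hf)(s):=\int_0^\infty e^{-a_2s'}f(s-s')\,ds'$ satisfies $G\|\mathcal Hf\|\le\frac{2}{5\beta}\|f\|$.

*Proof.* Put $h_k=\binom{k+n}{k}$ and $\ell_k(s)=h_k^{-1/2}L_k^{(n)}(\beta(t-s))$, where $L_k^{(n)}$ is the generalized Laguerre polynomial. By [13, Ch. 22], the $\ell_k$ form an orthonormal basis of $L^2(w)$, and

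$$
\dot\ell_k=\beta\sum_{i<k}(h_i/h_k)^{1/2}\ell_i,\qquad |\ell_k(s)|\le h_k^{1/2}e^{\beta(t-s)/2}.\tag{13}
$$

(i) For $1\le i\le n$ we have $h_{i-1}/h_i=i/(i+n)\le1/2$. The row and column sums of the differentiation matrix in (13), restricted to $k\le n$, are thus at most $\beta\sum_{l\ge1}2^{-l/2}=(1+\sqrt2)\beta$. By Schur's test, this bounds its norm. The second claim follows from the Cauchy–Schwarz inequality and $\sum_{k\le n}h_k=\binom{2n+1}{n}\le4^n$.

(ii) Rodrigues' formula states that

$$z^ne^{-z}L_k^{(n)}(z)=\frac1{k!}\frac{d^k}{dz^k}\big(z^{k+n}e^{-z}\big).$$

For $k>n$, integrate by parts $k$ times. The boundary terms vanish, since $f$ and its derivatives grow at most polynomially. Using $h_k\le2^{k+n}\le4^k$, we obtain

$$|\langle f,\ell_k\rangle|\le Ch_k^{1/2}(\Omega/\beta)^k\le C(\alpha/2)^k.$$

By (13), for $k>n$ we also have $\|\dot\ell_k\|\le\beta\sqrt k$ and

$$|\ell_k(s)|+|\dot\ell_k(s)|\le(1+\beta k)2^ke^{\beta(t-s)/2}.$$

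Hence the series $\tilde f=\sum_{k>n}\langle f,\ell_k\rangle\ell_k$ and its termwise derivative converge in $L^2(w)$ and locally uniformly on $(-\infty,t]$. Summing the bounds proves (ii).

(iii) We have $w(s+s')\le e^{\beta s'}w(s)$ whenever $s'\ge0$ and $s+s'\le t$. A delay by $s'$ therefore has norm at most $e^{\beta s'/2}$, and $\|\mathcal Hf\|\le\|f\|/(a_2-\beta/2)$. By (11), $a_2-\beta/2=5G\beta/2$. ∎

### B. Band-limited mechanical power

As in [1], introduce

$$\ddot v=-a_0\dot v+b_0(u_1^0-P_e),\qquad v(0)=\dot v(0)=0.$$

The estimate of order $n$ at time $t$ is computed from the data on $[0,t]$. Start from $q_0=0$, and repeat the following steps for $i=0,\dots,n^2-1$.

1. Run (12) on $[0,t]$ with $\xi(0)=0$ and $\hat\omega=\dot v+\dot q_i$.
2. Put $z_i=\hat\delta-v$ on $[0,t]$, and $z_i=0$ for negative times.
3. Set $q_{i+1}=\Pi z_i$.

With $q=q_{n^2}$, define

$$\hat x_1(t)=v(t)+q(t),\qquad \hat x_2(t)=\dot v(t)+\dot q(t),\tag{14}$$

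and obtain $\hat x_3,\hat x_4$ by inserting $\hat x_1$ in (2). The data are never differentiated, and no nonconvex problem is solved.

Alternating a nonlinear map with a projection to recover a band-limited signal is an idea of Landau and Miranker [14]. Weighted polynomial projections are used for causal differentiation in [15].

**Proposition 2.** Let Assumption 1 hold, let $d\in\mathcal B_\Omega$, and suppose that $\alpha=\Omega/\Omega_\star<1$. Put $\lambda=\min\{a_0,\Omega_\star\}$ if $a_0>0$, and $\lambda=\Omega_\star$ if $a_0=0$. Then, for all $n\ge1$ and $t\ge0$,

$$
|\hat x(t)-x(t)|\le C\big(n^2\alpha^n+n^22^n\varepsilon+3^ne^{-\lambda t}\big).\tag{15}
$$

In particular:

**(i)** If $\varepsilon=0$ and $n=1+\lfloor\lambda t/2\rfloor$, then $\hat x(t)-x(t)\to0$ exponentially.

**(ii)** If $\varepsilon>0$ and $n=\lceil\log(1/\varepsilon)/\log(2/\alpha)\rceil$, then

$$\limsup_{t\to\infty}|\hat x(t)-x(t)|\le C\,\varepsilon^{\log(1/\alpha)/\log(2/\alpha)}\log^2(1/\varepsilon).$$

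*Proof.* *Step 1: decomposition of $x_1-v$.* On $s\ge0$ we can write

$$x_1-v=f+\eta+c_0e^{-a_0s},\tag{16}$$

where $\ddot f+a_0\dot f=b_0d$ on $\mathbb R$, and $\ddot\eta+a_0\dot\eta=O(\varepsilon)$ with $\eta(0)=\dot\eta(0)=0$.

If $a_0=0$, take $c_0=0$ and let $f$ match the initial conditions. If $a_0>0$, take

$$\dot f(s)=b_0\int_0^\infty e^{-a_0s'}d(s-s')\,ds',$$

and match them through $f(0)$ and $c_0$. In both cases $|f^{(k)}|\le C\Omega^k$ for $k\ge2$. Also $|a_0\dot\eta|\le C\varepsilon$, and hence $|\ddot\eta|\le C\varepsilon$.

Extend $\eta$ by zero to $s<0$ and put $\theta=f+\eta$. We compare the iterates with the polynomial

$$p(s):=(\Pi f)(s)+\eta(t)+\dot\eta(t)(s-t).$$

The function $\eta$ differs from its tangent at $t$ by at most $C\varepsilon(t-s)^2$, and the derivatives differ by at most $C\varepsilon(t-s)$. The moments of $w$ give $\|t-s\|+\|(t-s)^2\|\le Cn^2$. Since $\lambda\le\beta/4$, we also have

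$$\|e^{-\lambda s}\|^2=e^{-2\lambda t}(1-2\lambda/\beta)^{-n-1}\le2^{n+1}e^{-2\lambda t}.$$

Set

$$B:=n^2(\alpha/2)^n+n^2\varepsilon+2^{n/2}e^{-\lambda t}.$$

Together with Lemma 5(ii), these estimates give

$$
\begin{gathered}
\|\theta-p\|+\|\dot\theta-\dot p\|+\|\varepsilon+e^{-\lambda s}\|\le CB,\\
|\theta(t)-p(t)|+|\dot\theta(t)-\dot p(t)|\le Cn\alpha^n.
\end{gathered}\tag{17}
$$

*Step 2: contraction.* Lemma 4, (16) and $\lambda<a_2$ imply that, on $[0,t]$,

$$|z_i-\theta|\le G\,\mathcal H|\dot q_i-\dot\theta|+C(\varepsilon+e^{-\lambda s}).$$

This also holds for $s<0$, where $z_i=0$ and $|\theta|\le C(1+s^2)\le Ce^{-\lambda s}$. Since $\Pi p=p$, parts (i) and (iii) of Lemma 5 and (17) yield

$$
\|q_{i+1}-p\|\le\|z_i-p\|\le\tfrac{2(1+\sqrt2)}{5}\|q_i-p\|+CB.
$$

The factor on the right is less than $0.97$, for all $n$ and $t$. The bound $|\hat\delta-x_1|\le2\pi$ gives $\|q_1-p\|\le2\pi+CB$. As $0.97^{n^2}\le C(\alpha/2)^n$, we conclude that $\|q-p\|\le CB$.

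*Step 3: evaluation at the present time.* Applying Lemma 5(i) to $q-p$ and to its derivative gives

$$|q(t)-p(t)|+|\dot q(t)-\dot p(t)|\le C2^nB.$$

With (16), (17) and $2^{3/2}<3$, this proves (15) for $x_1$ and $x_2$. Since $V$ and $I$ are bounded, (2) makes $x_3$ and $x_4$ Lipschitz functions of $(x_1,V,I)$. This completes the proof of (15).

Claim (i) follows because $\log3<2$. In (ii), $(\alpha/2)^n\le\varepsilon$, so $\alpha^n\le2^n\varepsilon$. It remains to use $2^n\le2\varepsilon^{-\log2/\log(2/\alpha)}$ and $n\le C\log(1/\varepsilon)$. ∎

**Remark 3.** For a constant record with $m\ne0$, equation (7) is the zero dynamics of the SG with respect to the unknown inputs. Its equilibrium has the eigenvalue $-\mu/\cos^2(\delta-\psi)$. If $m>0$, one may integrate (7) locally. If $m<0$, the linearized SG has an unstable invariant zero and is not strongly detectable [7].

Proposition 2 covers both signs. Indeed, the equilibrium $\delta=\arg N$ has $F=|N|/a_2>0$, so it satisfies Assumption 1 with $\gamma=\arg V$ whenever its load angle is less than $\pi$ in modulus.

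**Remark 4.** The sensitivity of open-loop integration to noise is pointed out in [1]. Here $v$ may drift without bound, but the drift is absorbed by the tangent term of $p$ and does not appear in (15).

### C. Constant mechanical power

When $d$ is constant, the polynomial fit can be replaced by a reduced-order speed observer, of the immersion and invariance type used in [2].

**Proposition 3.** Let Assumption 1 hold, let $d$ be constant and let $\varepsilon=0$. Put $h=\Omega_\star$, $k_1=2h$ and $k_2=h(a_0+h)$. Couple (12) with

$$
\begin{aligned}
\hat\omega&=\chi_1+k_1\hat\delta,\\
\dot\chi_1&=-(a_0+k_1)\hat\omega+b_0(u_1^0-P_e)+\chi_2+k_2\hat\delta,\\
\dot\chi_2&=-k_2\hat\omega.
\end{aligned}
$$

Set $\hat x_1=\hat\delta$ and $\hat x_2=\hat\omega$, and obtain $\hat x_3,\hat x_4$ from (2). Then $\hat x-x\to0$ exponentially for every initial value of $(\xi,\chi)\in\mathbb C\times\mathbb R^2$.

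*Proof.* Solutions exist for all times, since $\xi$ and $\mathcal A$ are bounded and the equations for $\chi$ are linear. Put $\tilde\delta=\hat\delta-x_1$, $\tilde\omega=\hat\omega-x_2$ and $\tilde d=\chi_2+k_2\hat\delta-b_0d$. Then

$$
\tfrac d{dt}(\tilde\omega-k_1\tilde\delta)=-(a_0+k_1)\tilde\omega+\tilde d,\qquad
\tfrac d{dt}(\tilde d-k_2\tilde\delta)=-k_2\tilde\omega.
$$

This linear system has poles $-h$ and $-a_0-h$. In the Laplace variable $\zeta$, its transfer function from $\tilde\delta$ to $\tilde\omega$ is

$$h\,\frac{\zeta}{\zeta+h}\Big(1+\frac{\zeta}{\zeta+a_0+h}\Big).$$

Each fraction has $\mathcal L_\infty$ gain $2$, so the total gain is at most $6h$. By Lemma 4, the gain from $\tilde\omega$ to $\tilde\delta$ is at most $G/a_2$. The loop gain is thus at most $6hG/a_2<0.6$.

All kernels and initial-condition terms decay exponentially. For a small $\lambda'>0$, the loop gain therefore remains below one in the norm $\sup_{0\le s\le t}e^{\lambda's}|\cdot|$, uniformly in $t$. Hence $e^{\lambda't}\tilde\delta$ and $e^{\lambda't}\tilde\omega$ are bounded. The claim for $x_3,x_4$ follows from (2). ∎

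## V. Examples

**Proposition 4.** Fix any machine parameters, any $\Omega>0$ and, in (i)–(iii), any compact window.

**(i)** There is a record with $m\ne0$ that has three motions, distinct modulo $\pi$, with identical mechanical power.

**(ii)** Every constant record with $m\ne0$ has a continuum of motions whose mechanical powers are real-analytic.

**(iii)** Every constant record with $m\ne0$ and $P_e\ne0$ is a $C^1$ limit of records that have three motions, distinct modulo $\pi$, with $u_1\in\mathcal B_\Omega$.

**(iv)** There is a periodic record with three motions that have $u_1\in\mathcal B_\Omega$, stay a positive distance apart modulo $\pi$, and satisfy Assumption 1 with common constants and $\gamma=0$. Hence no observer can achieve Proposition 2(i) without a restriction on the bandwidth.

*Proof.* By (3), any smooth pair $(E,N)$ comes from a record, namely the one with

$$I=\frac{N-\dot E-a_2E}{jb_2},\qquad P_e=\frac{\operatorname{Im}[(N-\dot E)\bar E]}{b_2}.\tag{18}$$

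For smooth real functions $g$ and $\Delta$, with $0<\Delta<\pi/2$, take

$$E=g\sin\Delta,\qquad N=-g\dot\Delta\cos\Delta.\tag{19}$$

Then $P_e=0$. Condition (5) holds for $\delta=0$, with $r=-g\dot\Delta\cos\Delta$, and for $\delta=\pm\Delta$, with $r=-g\dot\Delta$.

(i) In (19), take $g=1$, and let $\Delta$ be a nonconstant solution of $\ddot\Delta+a_0\dot\Delta=0$ that stays in $(0,\pi/2)$ on the window. Then $m=NE\ne0$, and (6) gives $u_1=0$ for all three motions.

(ii) Equation (7) is autonomous and analytic. All its solutions that start near the equilibrium $\arg N$ exist on the window and are real-analytic. Now apply (6).

(iii) Denote the constant data by $E^*,N^*,P_e^*$, and pick three distinct solutions $\delta_i^*$ from (ii). At each time, their conditions (5) are three real linear equations for $(E,N)\in\mathbb R^4$.

Let $\psi,\mu,\nu$ be those of the constant record, and let $\tau_i=\tan(\delta_i^*-\psi)$. Writing $Ee^{-j\psi}=E_1+jE_2$ and $Ne^{-j\psi}=N_1+jN_2$, the equations become

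$$N_2-N_1\tau_i-(\nu-\mu\tau_i)(E_1+E_2\tau_i)=0,\qquad i=1,2,3.$$

Since $\mu\ne0$, the columns span the Vandermonde columns $1,\tau_i,\tau_i^2$, so the rank is three. The vector of signed $3\times3$ minors therefore equals $(E^*,N^*)$ after multiplication by a smooth, nowhere vanishing real factor.

Approximate each $\delta_i^*$ in $C^4$ by some $\delta_i\in\mathcal B_\Omega$. To do so, approximate by a polynomial and then replace $t$ by $\sin(\epsilon t)/\epsilon$ with $\epsilon$ small. Form the minors for the $\delta_i$ and multiply by the same factor. This gives a pair $(E,N)$ that is $C^3$-close to $(E^*,N^*)$ and for which all three $\delta_i$ satisfy (5).

Multiplying $(E,N)$ by a real function preserves (5). By (18), it multiplies $P_e$ by the square of that function. We may thus arrange $P_e\equiv P_e^*$ with a multiplier that is $C^2$-close to one. The resulting record is $C^1$-close to the constant one, and (6) gives $u_1\in\mathcal B_\Omega$ for each $\delta_i$.

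(iv) In (19), take $\Delta=\frac\pi4+\frac12\sin\Omega t$ and $g=-\dot\Delta$. By (6), the motions $0,\pm\Delta$ have $u_1\in\mathcal B_\Omega$. For each of them, $r$ is periodic, nonnegative and not identically zero. Lemma 1 gives $\dot F=-a_2F+r$. Choose $\sigma(0)$ so that $F$ is the periodic solution of this equation, which has a positive minimum. Assumption 1 then holds with $\phi_0=\pi/2$. The three trajectories produce the same data, so no estimate converges to all of them. ∎

## VI. Concluding Remarks and Future Research

The partial-input result of [1] has been extended in two ways.

**E1** For a noise-free $C^1$ record with $m\not\equiv0$, band-limitedness of the mechanical power leaves at most three rotor motions modulo $\pi$. An exact measurement does not improve this worst case.

**E2** Under Assumption 1 and for $\Omega<\Omega_\star$, the full state can be reconstructed exponentially without measuring either input, including for undamped machines and non-minimum-phase operating points.

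The finite-window count carries no robustness guarantee. The observer of Proposition 2 stores past data, and its order grows with time when exact convergence is sought. We do not claim that $\Omega_\star$ or the noise exponent is optimal. Finding the optimal values, and testing the observers on sampled field data, remain open.
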